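# A Short Privacy Proof for Sampled Generalization, with Two Necessary Corrections

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fouad, Elbassioni and Bertino proposed to anonymize a table by sampling its records and replacing each by a $t$-frequent generalization drawn from the exponential mechanism. Their main theorem asserts $(\epsilon,\delta)$-differential privacy and near-optimal utility. We show that the privacy assertion is false as printed, and give a short proof of a corrected theorem.

Suppose there are $k$ hierarchies of height at most $h$, the sampling rate is at most $1-e^{-\epsilon}$, and $\delta<1/2$. Our contribution has three parts; constants depend on $\epsilon$ and the rate. (1) Once $t$ exceeds a constant times $h^k\ln(1/\delta)$, the original algorithm hides the deletion of a record if and only if the deletion preserves its set of admissible frequent elements. The smaller threshold originally proposed is insufficient even then. (2) The utility bound holds under its original hypothesis, with $1-1/\ell$ in place of $1-3/\ell$. (3) A noisy frequency test gives privacy for all databases and keeps the utility bound, provided the rate is strictly below $1-e^{-\epsilon}$ and $t$ exceeds a constant times $h^k\ln(h^k/\delta)$.

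## 1. INTRODUCTION

Generalization is an attractive way to publish data because every released record is truthful, although less specific than the original. It is harder to guarantee that the release reveals little about any one person. Li, Qardaji and Su [11] obtained differential privacy by combining random sampling with a safe form of $k$-anonymization.

Fouad, Elbassioni and Bertino [7] went further and let each sampled record choose its own generalization at random, according to its owner's preferences. Their main result, Theorem 4 of [7], claims privacy and utility for this mechanism. Its proof expands the output probabilities over subsets of records and assignments of outputs. It then uses three claims, three cutoffs on the sample size, a union bound over generalizations, and two theorems of McSherry and Talwar [12].

**Our Contribution:** We replace these expansions by one identity between expectations, equation (4) below, and derive the utility bound from an entropy identity. The only external estimate we need is the Chernoff bound.

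We cannot prove the privacy statement literally, because it fails in two ways. A deletion may change the set of frequent elements, and the prescribed threshold $t$ is too small. Section 3.2 gives a counterexample for each. We prove the following instead.

- With the larger threshold (2), the original algorithm has the claimed privacy for exactly those deletions that preserve its candidate set. The choice $t=\theta|\mathcal D|$ suggested in [7] satisfies (2) for all large databases.
- The utility statement holds in full, with a better constant.
- After a change to the first step alone, and a rescaling of $t$, privacy holds for every deletion and the utility bound is kept. This needs a sampling rate strictly below $1-e^{-\epsilon}$ and the threshold (6).

Section 2 fixes the model. Section 3 contains the mechanism, the counterexamples and the proofs. Section 4 discusses earlier work, and Section 5 concludes.

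## 2. THE MODEL

### 2.1 Utility and Risk

Let $\mathcal L$ be a product of $k$ finite generalization hierarchies, each with root $\perp$. The generalizations of a record $\mathbf a$ form a product $\mathbf a^+$ of $k$ chains with at most $h$ elements each, so $|\mathbf a^+|\le h^k$. For a database $\mathcal D$ of $m$ records, let $n_{\mathcal D}(\mathbf x)$ count the records that $\mathbf x$ generalizes. We call $\mathbf x$ *$t$-frequent* if $n_{\mathcal D}(\mathbf x)\ge t$.

A utility $u(\mathbf x)\in[0,\nu]$ and sensitivities $\Phi^{\mathbf a}(\mathbf x)\in[\phi_l,\phi_u]$ are given, with $\nu,\phi_l>0$. They do not depend on $\mathcal D$. As in Section 3 of [7], the risk and the aggregate utility are

$$r^{\mathbf a}(\mathbf x)=\frac{\Phi^{\mathbf a}(\mathbf x)}{n_{\mathcal D}(\mathbf x)},\qquad f^{\mathbf a}(\mathbf x)=\frac{\lambda}{r^{\mathbf a}(\mathbf x)}+u(\mathbf x)^\kappa,$$

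where $\lambda,\kappa\ge0$. The *aggregate version* of the problem seeks large $f^{\mathbf a}$. The *threshold version* seeks small $r^{\mathbf a}$ subject to $u\ge c$.

### 2.2 Preliminaries

We use the Chernoff bounds [5, Theorem 1.1]. If $X$ is a sum of independent $[0,1]$-valued variables with mean $\mu=\mathbb E X$, and $0<\rho<1$, then

$$\Pr[X<(1-\rho)\mu]\le e^{-\rho^2\mu/2},\qquad \Pr[X>(1+\rho)\mu]\le e^{-\rho^2\mu/3}.$$

## 3. SATISFYING DIFFERENTIAL PRIVACY

The proof in [7] aims at a pointwise notion of privacy, which we adopt in two-sided form [9].

**Definition 1.** *Distributions $P,Q$ are $(\epsilon,\delta)$-close if the outputs $G$ that violate*
$$e^{-\epsilon}Q(G)\le P(G)\le e^{\epsilon}Q(G)$$
*have total probability at most $\delta$ under each of $P$ and $Q$.*

Closeness implies the usual inequality $P(\mathcal G)\le e^\epsilon Q(\mathcal G)+\delta$ for every set $\mathcal G$ of outputs, and likewise with $P,Q$ exchanged. A mechanism is private if its outputs on $\mathcal D$ and $\mathcal D'$ are close whenever $\mathcal D'$ is obtained by deleting one record $\mathbf a_0$ from $\mathcal D$.

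### 3.1 The Mechanism

Fix $\epsilon>0$, $\delta\in(0,1/2)$, $\beta\in[e^{-\epsilon},1)$ and an integer $t\ge2$. These inputs are the same for both databases. Put

$$p=1-\beta,\qquad \epsilon_0=\epsilon+\ln\beta,\qquad \alpha=\frac{\epsilon_0}{3p},\qquad K=h^ke^{\alpha/2}.$$

In the aggregate and threshold versions, respectively, let

$$\eta=2\Big(\frac{\lambda}{\phi_l}+\frac{\nu^\kappa}{m}\Big),\qquad \eta=\phi_u\Big(\frac1{t(t-1)}+\frac1{(m-1)(t-1)}\Big).$$

**Algorithm 1** (Algorithm 3 of [7])

1. Let $\mathcal C$ be the set of $t$-frequent elements. In the threshold version, retain only those with $u\ge c$.
2. Set $\epsilon'=\alpha/\eta$. Define the score $s_{\mathbf a}=\epsilon'f^{\mathbf a}/m$, or $s_{\mathbf a}=-\epsilon'r^{\mathbf a}/m$ in the threshold version.
3. Keep each record independently with probability $p$, and discard it otherwise.
4. Each kept record $\mathbf a$ independently emits one *candidate* $\mathbf x\in\mathbf a^+\cap\mathcal C$, with probability $q_{\mathbf a}(\mathbf x)\propto e^{s_{\mathbf a}(\mathbf x)}$.
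5. Return the multiset of emitted elements, together with a copy of $(\perp,\dots,\perp)$.

The added copy carries no information, so we ignore it. We set $q_{\mathbf a}(\mathbf x)=0$ for non-candidates. A record without candidates emits nothing, and steps 2–4 are skipped if $\mathcal C$ is empty.

### 3.2 Challenges

Theorem 4(i) of [7] claims privacy for large databases whenever, for some $\tau\in(0,1)$,

$$t>\max\Big\{\frac{2}{\beta\tau^2}\Big(\ln\frac2\delta+k\ln h\Big),\ \frac{\beta h^ke^{\epsilon't_f}}{p(1-\tau)}\Big\}.\tag{1}$$

Here $t_f$ is an upper bound on $f^{\mathbf a}/m$. The natural bound $t_f=\eta/2$ gives $h^ke^{\epsilon't_f}=K$. Both examples below use the aggregate version.

**Example 1.** Suppose exactly $t$ records, including $\mathbf a_0$, have the leaf $v$ as their first attribute. Then $(v,\perp,\dots,\perp)$ is $t$-frequent in $\mathcal D$ but not in $\mathcal D'$. For large $t$, it appears with high probability in the output on $\mathcal D$, as the proof of Theorem 1 verifies. It never appears on $\mathcal D'$. Thus increasing $t$ or $m$ cannot make the algorithm private for all deletions.

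**Example 2.** Condition (1) is insufficient even if $\mathcal C$ is unchanged. Let each hierarchy have three leaves $0,1,2$ directly below its root, so $h=2$. Take $\beta=1/2$ and $\epsilon=\ln2$, so $\epsilon'=0$ and each record chooses uniformly among its candidates. Fix an integer $w\ge2$, and set

$$\delta=e^{-13w},\qquad t=2^{k+1}w.$$

For large $k$, condition (1) holds with $\tau=1/4$.

Let $\mathcal D'$ contain $t$ copies of $(0,\dots,0)$ and any number of copies of $(2,\dots,2)$. Let $\mathbf a_0=(0,1,\dots,1)$. The only frequent generalizations of $\mathbf a_0$ are $\mathbf x=(0,\perp,\dots,\perp)$ and the top element. Both are already frequent in $\mathcal D'$, so $\mathcal C$ is unchanged.

On $\mathcal D'$, the number $J'$ of emitted copies of $\mathbf x$ is $\mathrm{Bin}(t,2^{-k-1})$, which tends to $\mathrm{Poisson}(w)$ as $k\to\infty$. The number $J$ on $\mathcal D$ has an additional independent $\mathrm{Bernoulli}(1/4)$ term. Therefore

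$$\Pr[J=6w]-e^{\epsilon}\Pr[J'=6w]\ \longrightarrow\ \Big(\frac34+\frac64-2\Big)\frac{e^{-w}w^{6w}}{(6w)!}\ \ge\ \frac{e^{-w}6^{-6w}}4\ >\ \delta .$$

Even the usual additive guarantee fails. If distinct records are required, add an identifier attribute whose values lie directly below $\perp$. These values are never frequent, and the example is unaffected.

The examples correspond to two steps in [7]. Its Lemma 1 is applied as though both runs had the same range. Its equation (23) counts each assignment once for every copy of $\mathbf x$ in the output.

### 3.3 The Guarantee

We replace (1) by

$$t\ \ge\ \frac{75K}{\beta p}\,\ln\frac{10}{\delta}.\tag{2}$$

In Example 2 we have $t=\frac2{13}K\ln(1/\delta)$. So, for that choice of $\beta$ and $\epsilon$, condition (2) is optimal up to a constant factor.

Following the proof in [7], average utility and average risk mean the sum over emitted elements divided by $m$. Let $\mathrm{OPT}$ be the best average obtainable by assigning a candidate to every record.

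**Theorem 1.** *The following hold for Algorithm 1.*

*(i) Assume (2). In either version, the outputs on $\mathcal D$ and $\mathcal D'$ are $(\epsilon,\delta)$-close if and only if step 1 produces the same set on both.*

*(ii) Assume that $\epsilon'>0$ and that every record has a candidate. In the aggregate version, the expected average utility is at least*
$$p\Big(\mathrm{OPT}-\frac{km\ln h}{\epsilon'}\Big).$$
*In particular, it is at least $(1-\beta)(1-1/\ell)\,\mathrm{OPT}$ whenever $\ell\ge1$ and $\mathrm{OPT}\ge \ell km\ln(h\ell)/\epsilon'$. In the threshold version, the expected average risk is at most $p\,(\mathrm{OPT}+km\ln h/\epsilon')$.*

**Outline of the proof and notation:** Let $P$ and $Q$ be the output distributions on $\mathcal D$ and $\mathcal D'$. Let $H$ be the multiset emitted by the records of $\mathcal D'$ *during the run on $\mathcal D$*, and let $R$ be its distribution. Passing from $Q$ to $R$ changes only the weights, which Lemma 1 controls. Passing from $R$ to $P$ adds at most one element, which Lemma 2 hides.

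Apart from $\epsilon'$, primed symbols refer to the run on $\mathcal D'$. We write $\omega=e^{-\beta pt/(75K)}$, so (2) says that $\omega\le\delta/10$.

**Lemma 1.** *Let $\mathbf x$ be a candidate of $\mathbf a$.*

*(a) If all elements of $\mathcal C$ are $t$-frequent in $\mathcal D$, then $q_{\mathbf a}(\mathbf x)\ge1/K$.*

*(b) If both runs use the same $\mathcal C$, whose elements are $t$-frequent in $\mathcal D'$, then $|\ln q_{\mathbf a}(\mathbf x)-\ln q'_{\mathbf a}(\mathbf x)|\le2\alpha/m$ for $\mathbf a\in\mathcal D'$.*

*Proof.* It suffices to show that the scores lie in an interval of length $\alpha/2$ and, for (b), that

$$-\frac{\alpha}{2m}\le s-s'\le\frac{3\alpha}{2m}.\tag{3}$$

The first fact gives (a), since there are at most $h^k$ candidates. Under (3), the logarithm of the ratio of the normalizing sums lies in the same interval as $s-s'$, which gives (b).

In the aggregate version, put $b=\lambda/\phi_l$ and $F=bm+\nu^\kappa$. Then $s=\frac\alpha2\cdot\frac fF$ and $0\le f\le F$. Also $0\le f-f'\le b=F-F'$, so

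$$\Big|\frac fF-\frac{f'}{F'}\Big|=\frac{|(f-f')-bf'/F'|}{F}\le\frac bF\le\frac1m .$$

In the threshold version, put $n=n_{\mathcal D}(\mathbf x)$, so $t\le n\le m$. Then $s=-\alpha\sigma\,\Phi^{\mathbf a}(\mathbf x)/\phi_u$, where

$$\sigma=\frac tn\cdot\frac{m-1}m\cdot\frac{t-1}{m+t-1}\le\frac{t-1}{m+t-1}\le\frac12 .$$

In case (b) we have $2\le t\le n'\le m-1$, and

$$\frac{\sigma'}{\sigma}=\frac n{n'}\Big(1-\frac1{(m-1)^2}\Big)\frac{m+t-1}{m+t-2}.$$

Since $1\le n/n'\le1+1/t$, this ratio lies between $1-\frac1m$ and $1+\frac{m+2t-1}{t(m+t-2)}$. Hence

$$-\frac1{2m}\le\sigma'-\sigma\le\frac{m+2t-1}{(m+t-1)(m+t-2)}\le\frac3{2m},$$

which proves (3). □

**Lemma 2.** *Assume (2), and that all elements of $\mathcal C$ are $t$-frequent in $\mathcal D'$. Then $P\ge\beta R$ everywhere, and $P\le R/\beta$ outside a set $\mathcal B$ with $P(\mathcal B)\le8\omega$.*

*Proof.* If $\mathbf a_0$ has no candidate, then $P=R$. Otherwise $P=\beta R+pP^+$, where $P^+$ is the output distribution given that $\mathbf a_0$ is kept. This gives the lower bound.

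Fix a candidate $\mathbf x$ of $\mathbf a_0$, and write $H+\mathbf x$ for $H$ with one more copy of $\mathbf x$. Let $J$ be the number of copies of $\mathbf x$ in $H$, and let

$$S=\frac p\beta\sum_{\mathbf a\in\mathcal D'\text{ discarded}}q_{\mathbf a}(\mathbf x).$$

Both have mean $\mu=p\sum_{\mathbf a\in\mathcal D'}q_{\mathbf a}(\mathbf x)$. By Lemma 1(a) and (2), $\mu\ge pt/K\ge20$.

For any set $\mathcal G$ of outputs and any $\mathbf a\in\mathcal D'$,

$$\frac{p\,q_{\mathbf a}(\mathbf x)}{\beta}\Pr[\mathbf a\text{ is discarded},\ H+\mathbf x\in\mathcal G]=\Pr[\mathbf a\text{ emits }\mathbf x,\ H\in\mathcal G].$$

Indeed, both sides equal $p\,q_{\mathbf a}(\mathbf x)\Pr[H_{-\mathbf a}+\mathbf x\in\mathcal G]$, where $H_{-\mathbf a}$ is emitted by the other records of $\mathcal D'$. Summing over $\mathbf a$ yields

$$\mathbb E\big[S\,\mathbf 1\{H+\mathbf x\in\mathcal G\}\big]=\mathbb E\big[J\,\mathbf 1\{H\in\mathcal G\}\big].\tag{4}$$

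Apply (4) to the members of $\mathcal G$ with at most $5\mu/4$ copies of $\mathbf x$. This gives

$$\tfrac{5\mu}6\Pr\big[H+\mathbf x\in\mathcal G,\ S\ge\tfrac{5\mu}6,\ J+1\le\tfrac{5\mu}4\big]\le\tfrac{5\mu}4R(\mathcal G).$$

The Chernoff bounds, applied to $\beta S$ and $J$, give

$$\Pr[S<\tfrac{5\mu}6]\le e^{-\beta\mu/72}\le\omega,\qquad \Pr[J+1>\tfrac{5\mu}4]\le\Pr[J>\tfrac{6\mu}5]\le e^{-\mu/75}\le\omega .$$

Thus $\Pr[H+\mathbf x\in\mathcal G]\le\frac32R(\mathcal G)+2\omega$. Averaging over the choice of $\mathbf a_0$, we obtain

$$P^+(\mathcal G)\le\tfrac32R(\mathcal G)+2\omega.\tag{5}$$

Take $\mathcal B=\{G:P^+(G)>2R(G)\}$. By (5), $P^+(\mathcal B)\le\frac34P^+(\mathcal B)+2\omega$, so $P(\mathcal B)\le P^+(\mathcal B)\le8\omega$. Outside $\mathcal B$ we have $P\le(\beta+2p)R=(1+p)R\le R/\beta$. □

**Lemma 3.** *Assume (2), and that both runs use the same $\mathcal C$, whose elements are $t$-frequent in $\mathcal D'$. Then $P$ and $Q$ are $(\epsilon-\epsilon_0/6,\ \delta)$-close.*

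*Proof.* We may assume that $\mathcal C$ is nonempty, so $m>t$. Call $G$ *large* if $|G|>5pm/4$. By Chernoff's bound for $\mathrm{Bin}(m,p)$, large outputs have probability at most $e^{-pm/48}\le\omega$ under both $P$ and $Q$.

Suppose $G$ is not large. In any outcome for the records of $\mathcal D'$ that produces $G$, exactly $|G|$ records emit an element. By Lemma 1(b), the probabilities of that outcome in the two runs agree up to a factor $e^{2\alpha|G|/m}\le e^{5\epsilon_0/6}$. Hence so do $R(G)$ and $Q(G)$.

Now apply Lemma 2, noting that $\ln(1/\beta)+5\epsilon_0/6=\epsilon-\epsilon_0/6$. An output that violates the required inequalities is either large, or belongs to $\mathcal B$ and has $P(G)>Q(G)$. Under either distribution, these outputs have probability at most $\omega+8\omega\le\delta$. □

*Proof of Theorem 1.* (i) If step 1 gives the same set on both databases, apply Lemma 3. Otherwise some $\mathbf x\in\mathcal C$ is not $t$-frequent in $\mathcal D'$, and it never appears in the output on $\mathcal D'$. In the run on $\mathcal D$, at least $t$ records emit it independently, each with probability at least $p/K$. It therefore appears with probability at least $1-e^{-pt/K}\ge1-\delta>\delta$, so the outputs are not close.

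(ii) Fix $\mathbf a$ and let $Z$ be the normalizing sum of $q_{\mathbf a}$. Since $s_{\mathbf a}=\ln Z+\ln q_{\mathbf a}$, and entropy on at most $h^k$ points is at most $k\ln h$,

$$\mathbb E_{q_{\mathbf a}}[s_{\mathbf a}]=\ln Z-\mathrm{Entropy}(q_{\mathbf a})\ge\max s_{\mathbf a}-k\ln h .$$

Multiply by $pm/\epsilon'$ and average over the records. This proves both additive bounds. The hypothesis involving $\ell$ implies $km\ln h/\epsilon'\le\mathrm{OPT}/\ell$, which gives the multiplicative bound. □

### 3.4 Noisy Frequent Elements

To protect every deletion, we must choose $\mathcal C$ privately. Lemma 3 leaves $\epsilon_0/6$ of the budget for this. Assume $\beta>e^{-\epsilon}$, and put

$$\xi=\frac{\epsilon_0}{12},\qquad \gamma=\frac{\xi}{h^k},\qquad \delta_1=\frac{\delta(1-e^{-\xi})}4,\qquad t_0=\lfloor t/3\rfloor .$$

**Algorithm 2**

1. For each $\mathbf x\in\mathcal L$, independently draw $Z_{\mathbf x}\in\{-t_0,\dots,t_0\}$ with $\Pr[Z_{\mathbf x}=z]\propto e^{-\gamma|z|}$.
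2. Let $\mathcal C=\{\mathbf x:n_{\mathcal D}(\mathbf x)+Z_{\mathbf x}\ge2t_0\}$. In the threshold version, retain only elements with $u\ge c$.
3. Run steps 2–5 of Algorithm 1, with $t_0$ in place of $t$.

**Theorem 2.** *Suppose that $\beta>e^{-\epsilon}$ and*

$$t_0\ge\max\Big\{\frac{75K}{\beta p}\ln\frac{10}{\delta_1},\ \frac1\gamma\ln\frac{h^k}{\delta_1}\Big\}.\tag{6}$$

*(i) For every database and every deletion, the outputs of Algorithm 2 are $(\epsilon,\delta)$-close.*

*(ii) Theorem 1(ii) holds for Algorithm 2, with its hypotheses and $\mathrm{OPT}$ still referring to the $t$-frequent candidates. The value of $\epsilon'$ is unchanged in the aggregate version, and is computed from $t_0$ in the threshold version.*

*Proof.* (i) Let $v$ be the vector of noisy counts, which determines $\mathcal C$. The deletion shifts at most $h^k$ coordinates, each by one. Call $v$ *common* if it is possible in both runs.

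A vector that is not common requires one of the shifted coordinates to have noise $t_0$ in the run on $\mathcal D$, or $-t_0$ in the run on $\mathcal D'$. In either run, this has probability at most $h^ke^{-\gamma t_0}\le\delta_1$.

For common $v$, the two probabilities of $v$ agree up to a factor $e^{\gamma h^k}=e^{\xi}$, and every element of $\mathcal C$ is $t_0$-frequent in $\mathcal D'$. Given such a $v$, Lemma 3 shows that the outputs are $(\epsilon-2\xi,\delta_1)$-close. The joint distributions of $v$ and the output are therefore $(\epsilon-\xi,2\delta_1)$-close.

The distributions $P,Q$ of the output alone thus satisfy $P(\mathcal G)\le e^{\epsilon-\xi}Q(\mathcal G)+2\delta_1$ for all $\mathcal G$. Taking $\mathcal G=\{G:P(G)>e^\epsilon Q(G)\}$ gives

$$Q(\mathcal G)\le P(\mathcal G)\le\frac{2\delta_1}{1-e^{-\xi}}=\frac\delta2 .$$

The same argument with $P$ and $Q$ exchanged completes (i).

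(ii) Since $t-t_0\ge2t_0$, every candidate of Algorithm 1 is a candidate of Algorithm 2. The optimum can therefore only improve. Apply the proof of Theorem 1(ii) for each $v$, and average. □

## 4. RELATED WORK

The mechanism is due to Fouad, Elbassioni and Bertino [7]. So is the idea of letting a discarded record stand in for $\mathbf a_0$, which appears in their Claim 2. Equation (4) carries out that exchange with the correct multiplicity. It is a form of the size-bias identity used in the Stein–Chen method [2]. Our corrections concern the report [7]; we have not examined the later journal version [8].

Li, Qardaji and Su [11] and Bharadwaj and Cormode [3] obtain privacy by sampling and then suppressing small groups. In their basic setting, each record has a fixed group. Here the groups overlap and the records choose among them with data-dependent weights. Li et al. also warn that a data-dependent choice of generalizations can leak information, as it does in Example 1.

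Hiding one report among other users' random reports underlies the shuffle-model analyses of Balle et al. [1] and Feldman, McMillan and Talwar [6]. Takagi and Liew [13] use size-biasing in that setting.

The remaining tools are standard. Comparing normalizing sums, as in Lemma 1, is the argument of McSherry and Talwar [12]. The entropy calculation is the Gibbs variational principle. The passage from additive to pointwise bounds follows Kasiviswanathan and Smith [9]. Noisy frequency thresholds appear in Korolova et al. [10], and truncated geometric noise is used for this purpose by Desfontaines et al. [4].

## 5. CONCLUSION AND FUTURE DIRECTIONS

One exchange identity and one entropy identity give a corrected form of the main theorem of [7]. Under (2), the original algorithm protects exactly the deletions that preserve its candidate set. Under (6) and $\beta>e^{-\epsilon}$, a noisy frequency test protects all deletions while keeping the utility bound.

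We have not optimized the dependence of (2) on $\beta$ and $\epsilon$. Our results also assume exact sampling from $q_{\mathbf a}$, as Theorem 4 of [7] does. Extending them to the approximate sampler in Section 3.4 of [7] remains open here.
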